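# ON QUASI-NEWTON METHODS FOR AUGMENTED LAGRANGIAN SUBPROBLEMS: A LOWER BOUND ON A FIXED LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Powell-Hestenes-Rockafellar Augmented Lagrangian of an inequality-constrained problem has discontinuous second derivatives. Andreani, Birgin, Martínez and Schuverdt conjectured that this harms quasi-Newton subproblem solvers. Two worst-case forms of the conjecture are proved. First, a nondegenerate linear program with three variables and seven constraints is exhibited on whose Augmented Lagrangian BFGS with exact line searches needs $\Omega(\rho)$ iterations to reach a fixed accuracy, where $\rho$ is the penalty parameter. The same holds for the convex Broyden class, for limited-memory BFGS with any memory, and for Polak-Ribière conjugate gradients. The starting point depends on $\rho$ and on the method, but the linear program does not. From that point, Newton's method ends in two iterations. Second, a strictly convex quadratic program with two variables and one weakly active constraint is constructed on whose Augmented Lagrangian BFGS, from a suitable starting point, takes unit strong Wolfe steps and converges only linearly.

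**Key words:** Nonlinear programming, Augmented Lagrangian methods, quasi-Newton methods, lower bounds, superlinear convergence.

## 1. Introduction

Augmented Lagrangian algorithms for the problem

$$\text{Minimize } f(x) \text{ subject to } g(x)\le 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$, spend most of their time minimizing the Powell-Hestenes-Rockafellar (PHR) function

$$L(x,\mu,\rho)=f(x)+\frac\rho2\sum_{i=1}^p\Big([g(x)]_i+\frac{\mu_i}{\rho}\Big)_+^2 . \tag{1.2}$$

Andreani, Birgin, Martínez and Schuverdt [1] chose to work with (1.2) rather than introduce slack variables, and accepted the resulting jumps in the Hessian. Their global convergence theory uses only first derivatives and allows any subproblem solver. Their code Algencan uses an inexact-Newton solver, which appeared insensitive to the jumps. In the third open problem of [1, Section 7] they conjectured that quasi-Newton solvers do not share this insensitivity.

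The classical theory gives some reasons to expect good behavior from such solvers.

- With a quadratic objective and linear equality constraints, the subproblem is quadratic. If it is strictly convex, BFGS with exact line searches solves it in at most $n$ iterations, whatever the value of $\rho$.
- The penalty term creates only as many large eigenvalues as there are active constraints. Luenberger [14] used this fact to obtain a local rate independent of $\rho$ for restarted conjugate gradients.
- For a linear program, (1.2) is convex and has at most $2^p$ quadratic pieces. One might hope for a bound on the number of iterations in terms of $n$ and $p$ only.

The conjecture in [1] is qualitative. We prove two precise versions of it.

1. There is a linear program with $n=3$ and $p=7$ on which the usual quasi-Newton methods, with exact line searches and a suitable starting point, need a number of iterations at least proportional to $\rho$ to bring $\|\nabla L(\cdot,0,\rho)\|_\infty$ below $1/2$ (Theorem 4.5). Its solution is unique and satisfies linear independence and strict complementarity. For the scaled methods, the number of iterations is unbounded over starting points even when $\rho$ is fixed (Corollary 4.6).
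2. If strict complementarity fails, one linear inequality in two variables can destroy the superlinear convergence of BFGS, although the objective is a strictly convex quadratic, the multiplier is exact and all unit steps are acceptable (Theorem 5.2).

Upper bounds for BFGS with exact searches on strongly convex functions are given in [10]. The closest lower bound that we know is due to Ding, Jin, Yang and Zhou [7], who obtain $T$ slow iterations on a quadratic with $T+1$ variables. Das Gupta, Freund, Sun and Taylor [6] give computer-assisted examples on which nonlinear conjugate gradients do no better than steepest descent. In such results the function is designed for the run. Here the dimension and the problem data are fixed, and an arbitrarily long run must be produced by the choice of $\rho$ and the starting point alone.

The idea of iterates that circulate around a polygon comes from the nonconvex counterexamples of Powell [18], Dai [5] and Mascarenhas [15]. Orbits that reproduce themselves up to a linear map appear in those papers and, for nondifferentiable convex functions, in the work of Lewis and Overton [11] and Xie [20]. See also [2] for failures of limited-memory BFGS on nondifferentiable functions. Our functions are convex and have Lipschitz gradients.

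On the local side, the classical superlinear convergence theorems require second derivatives at the minimizer [4], and Griewank [9] obtained R-linear convergence assuming only Lipschitz gradients and strong convexity. Liu, Li and Wen [12] showed that exact-search BFGS can have Q-order one on a smooth function, although the convergence there is still superlinear. In Theorem 5.2 it is not even R-superlinear.

Section 2 presents the linear program and explains the mechanism. The methods are defined in Section 3. The lower bound is proved in Section 4 and the local result in Section 5. Section 6 examines other solvers on the same problems, and Section 7 lists open questions.

**Notation.** We write $t_+=\max\{0,t\}$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For $v,w\in\mathbb R^2$, $\det(v,w)$ is the determinant of the matrix with columns $v,w$. For a scalar sequence, $\Delta\tau_k=\tau_k-\tau_{k-1}+\tau_{k-2}$.

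## 2. Overview of the construction

The lower bound concerns the problem

$$\begin{array}{ll}\text{Minimize}&2x_3\\ \text{subject to}&\pm x_1-2x_3\le0,\quad \pm x_2-2x_3\le 0,\quad \pm(x_2-x_1)-2x_3\le0,\\ &1-x_1-x_2-8x_3\le 0.\end{array} \tag{2.1}$$

Its unique solution is $(1/6,1/6,1/12)$, with value $1/6$. Three constraints are active there. Their gradients are linearly independent and their multipliers all equal $1/6$. Thus, the regularity, second-order and strict complementarity conditions of [1, Section 5.2] hold. We study

$$F(x)=L(x,0,\rho),$$

which is the first subproblem of the algorithm of [1] with its default initial multipliers and no lower-level constraints.

The first six constraints define a cone with hexagonal horizontal sections. The seventh cuts off its tip. Our iterates lie just outside the edges of the cone. Each step runs along a whole face, from one edge to the next, and descends only $O(1/\rho)$. The conjugacy of consecutive directions makes the method turn onto the following face.

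This motion is unstable: one combination of the errors is multiplied by a factor of order $\rho$ at each step. We show that the remaining errors grow by only $O(1/\rho)$ per step. One free parameter in the starting point is then enough to control a number of steps proportional to $\rho$, by the classical shooting argument with nested intervals.

## 3. Description of the quasi-Newton algorithms

Indices from now on refer to the iterations of the subproblem solver. We write

$$G_k=\nabla F(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=G_{k+1}-G_k,\quad \sigma_k=\langle s_k,y_k\rangle .$$

**Algorithm 3.1.** The data are $x_0$, a memory $m\in\{1,2,\dots,\infty\}$ and a scaling rule. In all cases $h_0=1$. For $k\ge1$ the rules are

$$\text{(R1) } h_k=1,\qquad \text{(R2) } h_k=\sigma_0/\|y_0\|^2,\qquad \text{(R3) } h_k=\sigma_{k-1}/\|y_{k-1}\|^2 .$$

**Step 1.** *Initialization.* Set $k\leftarrow0$.

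**Step 2.** *Direction.* If $G_k=0$, stop. Let $\ell=\max\{0,k-m\}$, $M_\ell=h_kI$ and

$$M_{j+1}=\Big(I-\frac{s_jy_j^T}{\sigma_j}\Big)M_j\Big(I-\frac{y_js_j^T}{\sigma_j}\Big)+\frac{s_js_j^T}{\sigma_j},\qquad j=\ell,\dots,k-1. \tag{3.1}$$

Set $d_k=-M_kG_k$.

**Step 3.** *New iterate.* Set $x_{k+1}=x_k+\alpha_kd_k$ and $k\leftarrow k+1$, and return to Step 2.

In Section 4 the searches are exact, that is, $\alpha_k$ minimizes $F(x_k+\alpha d_k)$. In Section 5, $\alpha_k=1$.

The choice $m=\infty$ with (R1) is the classical BFGS method, and (R2) adds the initial scaling of Shanno and Phua [19]. Finite $m$ with (R3) is the standard limited-memory method [13]. With exact searches, $m=1$ gives the iterates of the Hestenes-Stiefel and Polak-Ribière methods [16]. Moreover, by Dixon's theorem [8], when the line minimizers are unique and computed exactly, all the methods of the convex Broyden class generate the same points from the same initial point and matrix. So, Section 4 also covers that class, which includes DFP.

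Exact searches and the secant equation give

$$\langle G_{j+1},s_j\rangle=0,\qquad \langle y_j,d_{j+1}\rangle=0 . \tag{3.2}$$

## 4. A lower bound on the number of iterations

Let $\varepsilon=1/\rho$. In this section $\rho$ is larger than an absolute constant. The constants in $O(\cdot)$ are also absolute: they do not depend on $\rho$, the iteration index, the memory or the parameter $\xi$ introduced below.

### 4.1. Coordinates

We use the variables $z=(u,t)$, where $u=(x_1,x_2)$ and $t=2x_3$, and keep the symbols $F,G_k,d_k,s_k,y_k$ for the transformed objects. The only changes in Algorithm 3.1 are that $M_\ell=h_kD$, with $D=\mathrm{Diag}(1,1,4)$, and that $\|y_j\|^2$ becomes $\langle y_j,Dy_j\rangle$. A vector $v\in\mathbb R^2\times\mathbb R$ is written $(v^u,v^t)$.

Define

$$n_0=(1,0),\qquad n_1=(0,1),\qquad n_{j+2}=n_{j+1}-n_j .$$

Then $n_{j+3}=-n_j$. The objective is $t$, and the first six constraint functions are the linear forms $g_j(z)=\langle n_j,u\rangle-t$, with $j$ taken modulo 6. We call the seventh $g_*$. We have

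$$\begin{gathered}g_{j+2}=g_{j+1}-g_j-t,\qquad g_{j+3}=-g_j-2t,\qquad g_{j+4}=-g_{j+1}-2t,\\ g_{j+5}=g_j-g_{j+1}-t,\qquad g_*=1+g_3+g_4-2t .\end{gathered} \tag{4.1}$$

Hence, *if $t\ge2/3$ and $g_j,g_{j+1}$ are $O(\varepsilon)$, the other five constraint functions are negative.*

Let $e_j\in\mathbb R^2$ be defined by $\langle n_j,e_j\rangle=-1$ and $\langle n_{j+1},e_j\rangle=0$. Then $\langle n_{j+2},e_j\rangle=\langle n_{j+3},e_j\rangle=1$.

With the iterate $z_k=(u_k,t_k)$ we associate

$$a_k=\rho g_k(z_k),\qquad b_k=\rho g_{k+1}(z_k),\qquad \theta_k=\rho t_k(1-a_k-b_k).$$

If $\langle n_k,d_k^u\rangle<0$, we define the positive multiple $r_k$ of $d_k$ and the numbers $\tau_k,\omega_k$ by

$$\langle n_k,r_k^u\rangle=-t_k,\qquad r_k^t=-\varepsilon\tau_k,\qquad g_{k+1}(r_k)=\varepsilon\omega_k . \tag{4.2}$$

In particular, $\langle n_{k+1},r_k^u\rangle=\varepsilon(\omega_k-\tau_k)$.

**Definition.** *The point $z_k$ is admissible if $3/4\le t_k\le1$, $0<b_k\le10\varepsilon$ and $|\theta_k|\le6$. The direction $d_k$ is admissible if $\langle n_k,d_k^u\rangle<0$, $3/2\le\tau_k\le8$ and $|\omega_k-1|\le1/5$.*

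At an admissible point, $a_k=1+O(\varepsilon)$ and, by (4.1),

$$G_k=(a_kn_k+b_kn_{k+1},\,1-a_k-b_k)=(n_k+O(\varepsilon),\,\varepsilon\theta_k/t_k). \tag{4.3}$$

Fix $\eta=1/20$. For $\xi\in I_0=[2-\eta,2+\eta]$, the starting point $z_0(\xi)$ is defined by

$$t_0=1,\qquad b_0=\varepsilon\xi,\qquad a_0=1-\varepsilon\xi-3\varepsilon/4 . \tag{4.4}$$

Then $\theta_0=3/4$ and $d_0=-DG_0=-(a_0,\varepsilon\xi,3\varepsilon)$. So,

$$\tau_0=3+O(\varepsilon),\qquad \omega_0=3-\xi+O(\varepsilon), \tag{4.5}$$

and both $z_0$ and $d_0$ are admissible.

### 4.2. Analysis of one iteration

**LEMMA 4.1.** *Suppose that $z_k$ and $d_k$ are admissible. Then the line minimizer $z_{k+1}$ is unique and depends continuously on $(z_k,d_k)$. Moreover,*

$$s_k=(1+O(\varepsilon))r_k,\qquad a_{k+1}=\omega_k+O(\varepsilon),\qquad \rho t_kb_{k+1}=\tau_k-\omega_k^2+O(\varepsilon).$$

*In particular, $0<b_{k+1}\le10\varepsilon$ and $t_k-9\varepsilon\le t_{k+1}<t_k$.*

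*Proof.* By (4.1) and (4.2), at the point $z_k+\lambda r_k$ we have

$$g_{k+1}=\varepsilon(b_k+\lambda\omega_k),\qquad g_{k+2}=(\lambda-\bar\lambda)(t_k+\varepsilon\omega_k),$$

where $\bar\lambda=(t_k+\varepsilon(a_k-b_k))/(t_k+\varepsilon\omega_k)=1+O(\varepsilon)$. For $\lambda\in[\bar\lambda,\bar\lambda+\varepsilon]$ these two values are nonnegative and $O(\varepsilon)$, so the other five are negative. On that interval the derivative of $F(z_k+\lambda r_k)$ is therefore

$$-\varepsilon\tau_k+\varepsilon\omega_k(b_k+\lambda\omega_k)+\rho(\lambda-\bar\lambda)(t_k+\varepsilon\omega_k)^2 . \tag{4.6}$$

Since $\tau_k-\omega_k^2\ge 3/2-36/25>0$, this increasing affine function is negative at $\bar\lambda$. At $\bar\lambda+\varepsilon$ it equals $t_k^2+O(\varepsilon)>0$. By convexity, its zero $\lambda_k=1+O(\varepsilon)$ gives the unique line minimizer, and (4.6) shows that it depends continuously on the data.

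Finally, $a_{k+1}=b_k+\lambda_k\omega_k$, and the vanishing of (4.6) reads $b_{k+1}(t_k+\varepsilon\omega_k)=\varepsilon(\tau_k-\omega_ka_{k+1})$. The stated estimates follow. □

The next three lemmas use the following hypothesis.

**Assumption A($k$).** *We have $1\le k\le\rho$, $z_0$ is given by (4.4) with $\xi\in I_0$, and $z_0,\dots,z_k$ and $d_0,\dots,d_{k-1}$ are admissible.*

Under this assumption, (4.2), (4.3) and Lemma 4.1 give, for $0\le j<k$,

$$\begin{gathered}s_j=(t_je_j+O(\varepsilon),\,-\varepsilon\tau_j+O(\varepsilon^2)),\qquad y_j=(n_{j+2}+O(\varepsilon),\,O(\varepsilon)),\\ \sigma_j=t_j+O(\varepsilon),\qquad t_{j+1}=t_j+O(\varepsilon),\qquad \omega_j=1+O(\varepsilon).\end{gathered} \tag{4.7}$$

The last estimate holds because $\omega_j=a_{j+1}+O(\varepsilon)$ and $z_{j+1}$ is admissible.

Define $A_k=4h_k/t_k$. By (4.7), up to an error $O(\varepsilon)$,

$$A_k=4/t_k\ \text{ for (R1)},\qquad A_k=2/t_k\ \text{ for (R2)},\qquad A_k=4/\|n_{k+1}\|^2\ \text{ for (R3)}. \tag{4.8}$$

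We now show that only the two most recent pairs $(s_j,y_j)$ affect the slope $\tau_k$ to leading order. This is why a longer memory does not help.

**LEMMA 4.2.** *Suppose that A($k$) holds. Then $\langle n_k,d_k^u\rangle<0$. If $m=1$ or $k=1$,*

$$\|n_k\|^2\tau_k=4\theta_k+\langle n_k,n_{k+1}\rangle\tau_{k-1}+O(\varepsilon). \tag{4.9}$$

*If $m\ge2$ and $k\ge2$,*

$$\Delta\tau_k=A_k\,\Delta\theta_k+O(\varepsilon). \tag{4.10}$$

*Proof.* We write (3.1) as the usual two-loop recursion. Starting from $p_k=G_k$, let

$$\beta_j=\langle s_j,p_{j+1}\rangle/\sigma_j,\qquad p_j=p_{j+1}-\beta_jy_j,\qquad j=k-1,\dots,\ell .$$

Then set $q_\ell=h_kDp_\ell$ and

$$q_{j+1}=q_j+\big(\beta_j-\langle y_j,q_j\rangle/\sigma_j\big)s_j,\qquad j=\ell,\dots,k-1. \tag{4.11}$$

We have $q_j=M_jp_j$, so $d_k=-q_k$. By (3.2), $\beta_{k-1}=0$ and $p_{k-1}=G_k$.

Suppose first that $m=1$ or $k=1$, so that $\ell=k-1$. With $\chi=\langle n_k,n_{k+1}\rangle$, formulae (4.3), (4.7) and (4.11) give

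$$\frac{t_k}{h_k}d_k=\big(t_k(\chi e_{k-1}-n_k)+O(\varepsilon),\ -\varepsilon(4\theta_k+\chi\tau_{k-1})+O(\varepsilon^2)\big).$$

Since $\langle n_k,e_{k-1}\rangle=0$, this proves the sign condition and (4.9).

Suppose now that $\ell\le k-2$. By (4.3) and (4.7),

$$\beta_{k-2}=1+O(\varepsilon),\qquad p_{k-2}^t=\varepsilon\Delta\theta_k/t_k+O(\varepsilon^2).$$

*First loop.* Each $p_j$, $j<k$, is orthogonal to $s_j$ by the definition of $\beta_j$. For $j\le k-2$ it is also orthogonal to $s_{j+1}$, because both $p_{j+1}$ and $y_j$ are. Since $e_j,e_{j+1}$ are linearly independent, (4.7) implies that

$$\|p_j^u\|=O(\varepsilon)|p_j^t|,\qquad \ell\le j\le k-2 .$$

Therefore, for $\ell\le j\le k-3$, we have $|\beta_j|=O(\varepsilon)|p_{j+1}^t|$ and $p_j^t=(1+O(\varepsilon^2))p_{j+1}^t$. There are at most $\rho$ such factors. Consequently,

$$\beta_j=O(\varepsilon^2)\quad(\ell\le j\le k-3),\qquad q_\ell=\big(O(\varepsilon^2),\ \varepsilon A_k\Delta\theta_k+O(\varepsilon^2)\big). \tag{4.12}$$

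*Second loop.* We claim that

$$\|q_j^u\|=O(\varepsilon)(\varepsilon+|q_j^t|),\qquad \ell\le j\le k-2. \tag{4.13}$$

For $j\le\ell+1$ this follows from (4.11) and (4.12). For $j\ge\ell+2$, formulae (4.11) and (3.2) give the exact identities

$$\langle y_{j-1},q_j\rangle=\sigma_{j-1}\beta_{j-1},\qquad \langle y_{j-2},q_j\rangle=\langle y_{j-2},q_{j-1}\rangle=\sigma_{j-2}\beta_{j-2}.$$

Both right-hand sides are $O(\varepsilon^2)$. Since $n_j,n_{j+1}$ are linearly independent, (4.7) yields (4.13).

By (4.11)–(4.13),

$$|q_{j+1}^t-q_j^t|=O(\varepsilon^2)(\varepsilon+|q_j^t|),\qquad \ell\le j\le k-3 .$$

Over at most $\rho$ steps, $\varepsilon+|q_j^t|$ thus remains $O(\varepsilon)$, and the total change in $q_j^t$ is $O(\varepsilon^2)$. So, $q_{k-2}$ satisfies the estimate given for $q_\ell$ in (4.12).

In the last two steps of (4.11), the coefficient of $s_{k-2}$ is $1+O(\varepsilon)$. The coefficient of $s_{k-1}$ is $-1+O(\varepsilon)$, because $\langle n_{k+1},e_{k-2}\rangle=1$. Hence,

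$$d_k=\big(t_k(e_{k-1}-e_{k-2})+O(\varepsilon),\ -\varepsilon(\tau_{k-1}-\tau_{k-2}+A_k\Delta\theta_k)+O(\varepsilon^2)\big).$$

Since $\langle n_k,e_{k-1}-e_{k-2}\rangle=-1$, the sign condition holds, $r_k=(1+O(\varepsilon))d_k$, and (4.10) follows. □

**LEMMA 4.3.** *Suppose that A($k$) holds and define $Q_j=\tau_j-\theta_j$. Then*

$$\omega_k=1+Q_k-Q_{k-1}+O(\varepsilon).$$

*Proof.* By (4.3) and $n_{k-1}=n_k-n_{k+1}$,

$$y_{k-1}^u=-(b_k+y_{k-1}^t)\,n_k+(a_{k-1}+b_k)\,n_{k+1}.$$

So, by (4.2), the equation $\langle y_{k-1},r_k\rangle=0$ is

$$t_k(b_k+y_{k-1}^t)+\varepsilon(a_{k-1}+b_k)(\omega_k-\tau_k)-\varepsilon\tau_ky_{k-1}^t=0 .$$

Lemma 4.2 gives $\tau_k=O(1)$. By Lemma 4.1, (4.3) and (4.7),

$$\rho t_kb_k=\tau_{k-1}-1+O(\varepsilon),\qquad \rho t_ky_{k-1}^t=\theta_k-\theta_{k-1}+O(\varepsilon),\qquad a_{k-1}+b_k=1+O(\varepsilon).$$

Multiplying the equation by $\rho$ and substituting these estimates completes the proof. □

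### 4.3. Construction of a long trajectory

Let $\tau_k^*$ be the sequence of period 6 given in the table, and let $\theta_k^*=\tau_k^*-9/4$.

| Method | $\tau_0^*,\dots,\tau_5^*$ | $A_k^*$ for $k\ge2$ |
|---|---|---|
| $m=1$, any rule | $3,\ 2,\ 7/2,\ 3,\ 2,\ 7/2$ | $4/\Vert n_k\Vert^2$ |
| $m\ge2$, (R1) | $3,\ 2,\ 2,\ 3,\ 4,\ 4$ | $4$ |
| $m\ge2$, (R2) | $3,\ 2,\ 7/2,\ 6,\ 7,\ 11/2$ | $2$ |
| $m\ge2$, (R3) | $3,\ 2,\ 2,\ 3,\ 11/2,\ 11/2$ | $4/\Vert n_{k+1}\Vert^2$ |

In all cases we set $A_1^*=4$. For $k\equiv0,1,2\pmod 3$ we have, respectively, $\|n_k\|^2=1,1,2$ and $\langle n_k,n_{k+1}\rangle=0,1,1$. So, $A_k^*\in\{2,4\}$. Substitution shows that the starred sequences satisfy (4.9) or (4.10), whichever applies, with no error term.

**LEMMA 4.4.** *Suppose that A($k$) holds. Then*

$$\tau_k=\tau_k^*+A_k^*(\theta_k-\theta_k^*)+O(k\varepsilon),\qquad \omega_k=1+(A_k^*-1)(\theta_k-\theta_k^*)+O(k\varepsilon). \tag{4.14}$$

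*Proof.* Assumption A($j$) holds for $1\le j\le k$. By Lemma 4.3 and the last estimate of (4.7), $Q_j-Q_{j-1}=O(\varepsilon)$ for $1\le j<k$. So, by (4.5),

$$Q_j=9/4+O(k\varepsilon),\qquad 0\le j<k. \tag{4.15}$$

Let us prove that

$$\tau_j=\tau_j^*+O(k\varepsilon),\qquad 0\le j<k. \tag{4.16}$$

For $j=0$ this is (4.5). Where (4.9) applies, the substitution $\theta_j=\tau_j-Q_j$ gives

$$(4-\|n_j\|^2)\tau_j=4Q_j-\langle n_j,n_{j+1}\rangle\tau_{j-1}+O(\varepsilon).$$

This proves (4.16) for $j=1$. If $m=1$ it proves (4.16) for all $j$, because the coefficient of $\tau_{j-1}$ vanishes at every third index and errors cannot accumulate.

Let $m\ge2$. For $2\le j<k$ we have $\Delta Q_j=Q_j+O(\varepsilon)$, and $A_j\ge2-O(\varepsilon)$ by (4.8). So, (4.10) becomes

$$\Delta\tau_j=\frac{A_jQ_j}{A_j-1}+O(\varepsilon). \tag{4.17}$$

Since $t_j=1+O(j\varepsilon)$, (4.8) gives $A_j=A_j^*+O(k\varepsilon)$ for $2\le j\le k$. Hence $\Delta\tau_j=\Delta\tau_j^*+O(k\varepsilon)$ for $2\le j<k$, which proves (4.16) for $j\le5$.

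For $5\le j<k$, both $A_j-A_{j-3}$ and $Q_j-Q_{j-3}$ are $O(\varepsilon)$. By (4.17), $\Delta\tau_j-\Delta\tau_{j-3}=O(\varepsilon)$. Therefore, for $6\le j<k$,

$$\tau_j-\tau_{j-6}=(\Delta\tau_j-\Delta\tau_{j-3})+(\Delta\tau_{j-1}-\Delta\tau_{j-4})=O(\varepsilon).$$

Summing these differences and using the periodicity of $\tau_j^*$, we obtain (4.16).

By (4.15) and (4.16), $\theta_j=\theta_j^*+O(k\varepsilon)$ for $j<k$. Subtracting from (4.9) or (4.10) its starred version at index $k$, we get the first formula of (4.14). The second follows from the first, (4.15) and Lemma 4.3. □

**THEOREM 4.5.** *There is an absolute constant $c>0$ with the following property. Let $\rho\ge1/c$, let $F=L(\cdot,0,\rho)$ be the Augmented Lagrangian of (2.1), and consider Algorithm 3.1 with exact line searches, any memory $m\in\{1,2,\dots,\infty\}$ and any of the rules (R1)–(R3). Then there exists a starting point $x_0$, with $\|x_0-(1,1,1/2)\|_\infty\le1/\rho$, such that*

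$$\|\nabla F(x_k)\|_\infty\ge\tfrac12\quad\text{and}\quad F(x_k)-\min F\ge\tfrac12\qquad\text{for all } k\le c\rho .$$

*Proof.* Take $c\le1/36$ so small that the error terms in (4.14) are at most $\eta/2$ in absolute value when $k\varepsilon\le c$. Reducing $c$, we may assume that $\rho\ge1/c$ is as large as needed.

We prove by induction that, for each $k\le c\rho$, there is a compact interval $I_k\subset I_0$ such that:

(i) for $\xi\in I_k$, the points $z_0,\dots,z_k$ and the directions $d_0,\dots,d_k$ are admissible and depend continuously on $\xi$;

(ii) on $I_k$, the function $\omega_k$ takes a value $\ge1+\eta/2$ and a value $\le1-\eta/2$.

For $k=0$ this follows from (4.5). Assume it for $k-1$. By Lemma 4.1, $z_k$ is defined and continuous on $I_{k-1}$, with $0<b_k\le10\varepsilon$ and $1\ge t_k\ge1-9k\varepsilon\ge3/4$. Moreover, $a_k=\omega_{k-1}+O(\varepsilon)$ takes a value $\ge1+\eta/4$ and a value $\le1-\eta/4$. Since $\rho$ is large, $\theta_k=\rho t_k(1-a_k-b_k)$ takes values below $-6$ and above $6$.

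By continuity, there is a compact interval $I_k\subset I_{k-1}$ that $\theta_k$ maps onto $[\theta_k^*-\eta,\theta_k^*+\eta]\subset[-6,6]$. On $I_k$ the point $z_k$ is admissible, so A($k$) holds. Lemma 4.4 gives

$$|\tau_k-\tau_k^*|\le9\eta/2,\qquad|\omega_k-1|\le7\eta/2 .$$

Since $2\le\tau_k^*\le7$ and $\eta=1/20$, the direction $d_k$ is admissible. It is continuous in $\xi$ by (3.1). Where $\theta_k=\theta_k^*\pm\eta$, formula (4.14) gives $\pm(\omega_k-1)\ge\eta/2$. This completes the induction.

Choose $\xi\in I_{\lfloor c\rho\rfloor}$. In the original variables, $x_0=(1+\varepsilon a_0,\,1+\varepsilon^2\xi,\,1/2)$. For $k\le c\rho$, the first two components of the gradient are $n_k+O(\varepsilon)$ by (4.3), and $\|n_k\|_\infty=1$. Finally, $F(x_k)\ge t_k\ge3/4$, whereas $\min F\le1/6$. □

One purpose of the multiplier updates is to keep $\rho$ bounded [1, Section 5]. For the scaled methods, a bounded $\rho$ does not remove the difficulty.

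**COROLLARY 4.6.** *Let $\rho>0$ be arbitrary and $R\ge\max\{1,1/(c\rho)\}$. Apply Algorithm 3.1 with exact line searches to the Augmented Lagrangian $F=L(\cdot,0,\rho)$ of (2.1). Suppose that the rule is (R2) or (R3), or that $m=1$. Then there exists $x_0$, with $\|x_0-R(1,1,1/2)\|_\infty\le1/\rho$, such that $\|\nabla F(x_k)\|_\infty\ge1/2$ for all $k\le c\rho R$.*

*Proof.* Let $\tilde x_k$ be the iterates given by Theorem 4.5 for $\tilde F=L(\cdot,0,\rho R)$. The seventh constraint holds strictly at $\tilde x_k$ and, since $R\ge1$, at $R\tilde x_k$. The objective and the other constraints are homogeneous. So, $F(Rx)=R\tilde F(x)$ near each $\tilde x_k$, and $\nabla F(R\tilde x_k)=\nabla\tilde F(\tilde x_k)$.

Under (R2) or (R3), replacing every $s_j$ by $Rs_j$ while keeping $y_j$ multiplies $M_k$ by $R$ for $k\ge1$. For $m=1$, the rule affects only the length of $d_k$. Thus the search directions are preserved up to positive factors. By convexity, so are the unique line minimizers, up to the factor $R$. By induction, the algorithm started at $R\tilde x_0$ generates the points $R\tilde x_k$. □

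**Remark.** The strong Wolfe conditions are

$$F(x_{k+1})\le F(x_k)+c_1\langle G_k,s_k\rangle,\qquad|\langle G_{k+1},s_k\rangle|\le c_2|\langle G_k,s_k\rangle|. \tag{4.18}$$

Between consecutive iterates of Theorem 4.5, $F$ decreases by $\varepsilon\tau_k+O(\varepsilon^2)$, while $|\langle G_k,s_k\rangle|\le1+O(\varepsilon)$. So, these steps satisfy (4.18) for every $c_2>0$ when $c_1\le1/\rho$. They do not satisfy it for fixed $c_1$ and $\rho\to\infty$.

## 5. Loss of superlinear convergence

The example of this section works with fixed Wolfe constants. We first give a criterion for a planar sequence to be a BFGS trajectory with unit steps. Let $\gamma_k=-\langle s_k,G_k\rangle$.

**LEMMA 5.1.** *Let $x_k\in\mathbb R^2$, $k\in\mathbb Z$. Suppose that, for all $k$, the numbers $\sigma_k$, $\gamma_k$ and*

$$\delta_k=\det(G_{k-1},G_k)/\det(s_{k-1},s_k)$$

*are well defined and positive, and that*

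$$\langle s_{k+1},y_k\rangle+\langle s_k,G_{k+1}\rangle=0,\qquad \delta_{k+1}/\delta_k=\sigma_k/\gamma_k . \tag{5.1}$$

*Then there are symmetric positive definite matrices $B_k$ such that $B_ks_k=-G_k$ and $B_{k+1}$ is the BFGS update of $B_k$.*

*Proof.* Define $B_k$ by $B_ks_{k-1}=y_{k-1}$ and $B_ks_k=-G_k$. The first equation of (5.1) says that these matrices are symmetric. Since $\det B_k=\delta_k>0$ and $\langle s_k,B_ks_k\rangle=\gamma_k>0$, they are positive definite.

The BFGS update of $B_k$ is symmetric, maps $s_k$ to $y_k$, and has determinant $\det B_k\cdot\sigma_k/\langle s_k,B_ks_k\rangle=\delta_{k+1}$ [16]. The symmetric $2\times2$ matrices that map $s_k$ to $y_k$ form a line. On this line the determinant is affine and, since $\sigma_k\neq0$, nonconstant. So, the update is $B_{k+1}$. □

**THEOREM 5.2.** *Let $\rho>0$, $c_1\in(0,1/2)$ and $c_2>0$. There exists a problem (1.1) with two variables, a strictly convex quadratic objective and one linear constraint that has the following properties.*

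(i) *The solution is the origin. The constraint is active there, with nonzero gradient and null multiplier.*

(ii) *For some $x_0\ne0$ and $q\in(0,1)$, the BFGS method with initial matrix $I$ and unit steps, applied to $F=L(\cdot,0,\rho)$, satisfies $x_{k+4}=q^2x_k$ for all $k\ge0$.*

(iii) *All these steps satisfy (4.18).*

*Proof.* For parameters $a>b>0$ and $w>0$, consider the problem

$$\text{Minimize }\ \frac b{2a}u^2+\frac w2v^2\quad\text{subject to}\quad\sqrt{\frac{1-b/a}{\rho}}\;u\le0 .$$

It satisfies (i), and $F(u,v)=\frac b{2a}u^2+\frac w2v^2+\frac12(1-\frac ba)u_+^2$.

Let $S=\mathrm{Diag}(1,-1)$. For $\zeta>0$ and $q\in(0,1)$, define

$$x_0=(1,1),\qquad x_1=(-a,\zeta),\qquad x_{k+2}=qSx_k\quad(k\in\mathbb Z).$$

Then $G_0=(1,w)$, $G_1=(-b,w\zeta)$ and $G_{k+2}=qSG_k$. So, $\delta_{k+2}=\delta_k$, and it suffices to check the hypotheses of Lemma 5.1 for $k=0,1$. For these two indices, the first equation of (5.1) becomes

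$$a=b+q\,[w(1-\zeta)-1-b], \tag{5.2}$$

$$w\zeta(q+\zeta)-a(q+b)+a-b=0 . \tag{5.3}$$

Direct computation also gives

$$\begin{aligned}\gamma_0&=1+a+w(1-\zeta),&\sigma_0-\gamma_0&=b(1+a)-w\zeta(1-\zeta),\\ \gamma_1&=b(q+a)+w\zeta(q+\zeta),&\sigma_1-\gamma_1&=q\,[q+a+w(q+\zeta)],\\ \delta_0&=\frac{w(b-\zeta)}{a-\zeta-2a\zeta-q(a+\zeta)},&\delta_1&=\frac{w(b+\zeta)}{a+\zeta+2q+q(a-\zeta)} .\end{aligned}$$

Put $b=\pi\zeta$ and $q=\kappa\zeta^2$, with unknowns $\pi>1$, $w>1$ and $\kappa>0$, and define $a$ by (5.2). Then $a=\pi\zeta+\kappa(w-1)\zeta^2+O(\zeta^3)$ and, up to terms $O(\zeta^2)$,

$$\begin{aligned}\frac{\sigma_0}{\gamma_0}&=1-\zeta\frac{w-\pi}{w+1},&\frac{\sigma_1}{\gamma_1}&=1+\zeta\frac{\kappa(\pi+w)}{\pi^2+w},\\ \frac{\delta_0}{w}&=1-\zeta\frac{\kappa(w-1)-2\pi}{\pi-1},&\frac{\delta_1}{w}&=1-\zeta\frac{\kappa(w+1)}{\pi+1}.\end{aligned} \tag{5.4}$$

Let $E_1$ be the left-hand side of (5.3) divided by $\zeta^2$, and let

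$$E_2=\frac1\zeta\Big(1-\frac{\sigma_0\sigma_1}{\gamma_0\gamma_1}\Big),\qquad E_3=\frac1\zeta\Big(\frac{\delta_1}{\delta_0}-\frac{\sigma_0}{\gamma_0}\Big).$$

The remaining equations of (5.1) are equivalent to $E_1=E_2=E_3=0$. These rational functions extend smoothly to $\zeta=0$, where

$$\begin{gathered}E_1=\kappa(w-1)+w-\pi^2,\qquad E_2=\frac{w-\pi}{w+1}-\frac{\kappa(\pi+w)}{\pi^2+w},\\ E_3=\frac{w-\pi}{w+1}+\frac{2\kappa(w-\pi)-2\pi(\pi+1)}{\pi^2-1}.\end{gathered}$$

We analyze this limit system for $\pi\in[24,25]$. The equation $E_1=0$ gives $\kappa=(\pi^2-w)/(w-1)$. After this substitution,

$$E_2=\frac{2w\,(w^2-\pi^3-\pi^2+\pi)}{(w^2-1)(\pi^2+w)},$$

which has the simple zero $w=\sqrt{\pi^3+\pi^2-\pi}$. Since $\partial E_1/\partial\kappa\ne0$, the Jacobian of $(E_1,E_2)$ with respect to $(\kappa,w)$ is nonsingular along this curve of solutions.

On the curve we have $w^2-1=(\pi+1)^2(\pi-1)$ and $(w-\pi)(w-1)=(\pi+1)(\pi^2-w)$. It follows that

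$$\kappa=\frac{w-\pi}{\pi+1}>0,\qquad\frac{w-\pi}{w+1}=\frac{\pi^2-w}{\pi^2-1},\qquad E_3=\frac{\pi(\pi^2+\pi-4)-(5\pi+1)w}{(\pi^2-1)(\pi+1)} .$$

At $\pi=24$ we have $w>119$, so the last numerator is less than $14304-121\cdot119<0$. At $\pi=25$ we have $w<128$, so it is greater than $16150-126\cdot128>0$.

By the Implicit Function Theorem and the compactness of $[24,25]$, for every small $\zeta>0$ the equations $E_1=E_2=0$ have a continuous solution $(\kappa(\pi),w(\pi))$ on $[24,25]$, uniformly close to the limit curve. Along it $E_3$ still changes sign, and hence vanishes somewhere. For these parameters and small $\zeta$, we have $a>b>0$ and $0<q<1$. All of $\gamma_k,\sigma_k,\delta_k$ are positive by the formulae above. So, Lemma 5.1 applies.

By (5.4), $|\langle G_{k+1},s_k\rangle|/\gamma_k=|\sigma_k/\gamma_k-1|=O(\zeta)$. Moreover, $2F(x_0)=1+w$, $2F(x_1)=ab+w\zeta^2$ and $F(x_2)=q^2F(x_0)$. Hence,

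$$\frac{F(x_k)-F(x_{k+1})}{\gamma_k}=\frac12+O(\zeta)$$

for $k=0,1$ and, by periodicity, for all $k$. This proves (iii) for small $\zeta$.

Finally, $x_{k+4}=q^2x_k$ because $S^2=I$. The BFGS method and (4.18) are invariant under linear changes of variables. Replacing $x$ by $B_0^{1/2}x$ turns the initial matrix into $I$, which proves (ii). □

The convergence in Theorem 5.2 is not R-superlinear, since $\|x_k\|^{1/k}\to\sqrt q>0$. Any line search that tries the unit step first and accepts it under (4.18) produces this sequence. The constraint has to be weakly active in the subproblem: otherwise $F$ would be quadratic near its minimizer and the classical local theory would apply.

## 6. Comparison with other subproblem solvers

### 6.1. Newton's method

In the example of Theorem 5.2, $F$ is a homogeneous quadratic on each half-plane, so one Newton step reaches the solution. For (2.1) the Hessian may be singular. In that case we take as Newton direction the limit, as $\nu\downarrow0$, of the normalized vectors $-(\nabla^2F+\nu I)^{-1}\nabla F$.

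**PROPOSITION 6.1.** *For large $\rho$, Newton's method with exact line searches, started at the point of Theorem 4.5, finds the minimizer of $F$ in two iterations.*

*Proof.* We use the coordinates of Section 4. At $z_0$ only $g_0$ and $g_1$ are positive. The kernel of the Hessian is spanned by $(1,1,1)$, and $\langle G_0,(1,1,1)\rangle=1$. So, the Newton direction is a positive multiple of $-(1,1,1)$.

Along this direction $g_0$ and $g_1$ are constant, and $g_*=1-g_0-g_1-6t$. By (4.1), $g_2,\dots,g_5$ are negative while $t\ge1/7$. In that range the directional derivative is $-1+6\rho(g_*)_+$. The search therefore stops at $g_*=\varepsilon/6$, where $t=1/6+O(\varepsilon)$. Near this point, $F$ is the strictly convex quadratic

$$\tfrac16(1-g_0-g_1-g_*)+\tfrac\rho2(g_0^2+g_1^2+g_*^2).$$

Its minimizer is given by $g_0=g_1=g_*=\varepsilon/6$, and $g_2,\dots,g_5$ are negative there. So, it minimizes $F$, and the second Newton step reaches it. □

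### 6.2. Slack variables

The alternative set aside in [1] is to minimize $f(x)+\frac\rho2\|g(x)+v\|^2$ subject to the lower-level constraints $v\ge0$. For (2.1), this is a convex quadratic with the same optimal $x$ as $F$. It can be solved by an active-set conjugate gradient scheme in the manner of Polyak [17], whose counting argument we recall.

A cycle starts at a nonoptimal point with an exact step along the projected negative gradient, truncated at the boundary. It continues with conjugate gradients in the current face, restarting in a smaller face whenever a new bound is met. A cycle contains at most $p+1$ runs of at most $n+p$ steps, and ends at a minimizer on the affine hull of a face. Since the function decreases strictly, no face ends two cycles. The total number of steps is thus at most $2^p[1+(p+1)(n+p)]$, for every $\rho$ and every feasible starting point.

This scheme uses only gradients and exact searches. So, Theorem 4.5 cannot be attributed to first-order information or to ill-conditioning alone.

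### 6.3. Steepest descent

For (2.1), $\nabla F$ has Lipschitz constant $O(\rho)$, and $F(x_0)-\min F=O(1)$ at the point of Theorem 4.5. Each exact steepest descent step taken with $\|\nabla F\|_\infty\ge1/2$ decreases $F$ by $\Omega(1/\rho)$. So, that method reaches $\|\nabla F\|_\infty<1/2$ in $O(\rho)$ iterations. On these runs, the secant updates gain at most a constant factor over steepest descent.

## 7. Final remarks

Both the global and the local results support the conjecture of [1]. The finite termination of quasi-Newton methods on quadratics has no counterpart, uniform in $\rho$, for the PHR function of a linear program. Their superlinear convergence can be lost through a single weakly active inequality. These facts give a theoretical reason for treating the penalty term explicitly, as Newton solvers and structured updates [3] do.

Our results are worst-case statements in exact arithmetic. The starting points of Theorem 4.5 are finely tuned, and we did not estimate the constant $c$. The following questions are not settled here.

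1. Does a lower bound that is a power of $\rho$ hold on a fixed linear program for full BFGS under (4.18), with $c_1$ independent of $\rho$?
2. Can a fixed linear program force more than $O(\rho)$ exact-search iterations? Can $\Omega(\rho)$ occur with two variables?
3. How many iterations are needed on (2.1) from a random starting point?
4. In the setting of Theorem 5.2, does superlinear convergence fail on a set of starting points of positive measure?
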